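# Recognizing the Sorted Path-Length Sequences of a Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

The sorted path-length sequence of a taxon in a phylogeny, that is, in an unrooted binary tree, records how many taxa lie at each topological distance from it, but not which ones. The Kraft equality decides whether one such sequence is feasible. In this article we ask when $n$ of them belong to the same phylogeny. Call *spread* the largest difference between the last entries of two sequences. We show that the problem is solvable in polynomial time when the spread is at most 2 and is NP-complete when the spread is 3. We also prove that all feasible collections, written as vectors of counts, lie on one ellipsoid. This yields easily separable valid inequalities for the Balanced Minimum Evolution Problem, and it shows that linear optimization over the feasible collections is NP-hard. Finally, recognizing the distance degree sequences of trees is NP-complete even when all degrees are 1 or 3.

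**Keywords:** balanced minimum evolution, Kraft equality, path-length sequences, distance degree sequences, valid inequalities, computational complexity.

## 1 Introduction

A *phylogeny* of a set $\Gamma$ of $n$ taxa is an unrooted tree whose leaves are the taxa and whose internal vertices have degree three. The *topological distance* $\tau_{ij}$ is the number of edges between taxa $i$ and $j$. Given dissimilarities $d_{ij}$, the Balanced Minimum Evolution Problem asks for a phylogeny minimizing $\sum_{i\ne j}d_{ij}2^{-\tau_{ij}}$ (Pauplin, 2000). Catanzaro et al. (2012) modeled it by a mixed integer program, called PL4, whose binary variable $x_{ij}^k$ indicates that $\tau_{ij}=k$.

Their analysis starts from the *path-length sequence* $\tau_i=[\tau_{ij}:j\ne i]$ of one taxon, which the Kraft equality characterizes completely. That equality does not depend on the order of the entries. Neither do their "third equality" and several of their strengthening inequalities, which involve the model only through the counts

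$$z_{ik}=\sum_{j\ne i}x_{ij}^k=|\{j\ne i:\tau_{ij}=k\}|.$$

It is natural to ask whether conditions of this kind can characterize all $n$ sequences together.

**Problem.** – *The Sorted Path-Length Problem (SPLP).* Given, for each $i\in\Gamma$, a nondecreasing sequence of $n-1$ integers in $\{2,\dots,n-1\}$, is there a phylogeny of $\Gamma$ in which each $\tau_i$, once sorted, equals the sequence given for $i$?

The unsorted version is well understood. It is solvable in polynomial time through the four-point condition (Buneman, 1974). Catanzaro et al. (2020, 2024, 2025) and Chindelevitch et al. (2026) determined various sets of conditions that do or do not suffice. These characterizations need to know to which pair of taxa each entry refers.

Sorted distances have been studied in graph theory under the name of *distance degree sequences*. Slater (1982) showed that they do not determine a tree, disproving a conjecture of Randić. The closest hardness results known to us concern other data:

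- Abiad et al. (2021) proved that it is NP-complete to recognize trees of unrestricted degree from the *sum* of the distances of each vertex.
- Erdős and Miklós (2016) proved the same for general graphs, given the numbers of vertices at distances one and two.
- Gaspers et al. (2015) proved it for trees of maximum degree three, given the sizes of their splits. We reduce from the same numerical problem as they do.

None of these results covers complete distance sequences of binary trees, and we have not found the SPLP in the literature.

In this article we locate the exact point at which the SPLP becomes hard. The *spread* of an instance is the largest difference between the last entries of two of its sequences. For spread at most 2 we give an explicit characterization that can be tested in polynomial time (Proposition 7). For spread 3 the problem is NP-complete (Proposition 9). We also find a quadratic *fourth equality* that all phylogenies satisfy (Proposition 1). It gives new valid inequalities for PL4, and it transfers the hardness result to the convex hull of the count vectors (Proposition 10).

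## 2 Notations and Properties of the Sorted Sequences

We assume $n\ge4$. We call an instance of the SPLP a *collection* and identify it with its array of counts $z=(z_{ik})$, setting $z_{ik}=0$ for $k\notin\{2,\dots,n-1\}$. A collection is *realizable* if it comes from a phylogeny, and $\mathcal Z_n$ is the convex hull of the realizable collections. We write $e_i$ for the last entry of the sequence of $i$. The symbol $[P]$ equals 1 if the statement $P$ holds and 0 otherwise.

We use Kraft's identity in the following form: if every non-leaf vertex of a rooted tree has two children, the numbers $2^{-\text{depth}}$ of the leaves sum to 1. The Kraft equalities and the third equality of Catanzaro et al. (2012) read

$$\sum_k2^{-k}z_{ik}=\frac12\quad(i\in\Gamma),\qquad\sum_{i,k}k2^{-k}z_{ik}=2n-3.\tag{1}$$

**Proposition 1.** *(Fourth equality) Every realizable collection satisfies, for each integer $\delta\ge0$,*

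$$\sum_{i,k}2^{-k}z_{ik}\,z_{i,k+\delta}=\frac n2[\delta=0]+\sum_i\sum_{p\ge1}2^{-p-1}z_{i,2p+\delta}.\tag{2}$$

*Proof.* The left-hand side is the sum of $2^{-\tau_{ij}}$ over the triples $(i,j,l)$ with $i\notin\{j,l\}$ and $\tau_{il}=\tau_{ij}+\delta$. Triples with $j=l$ occur only for $\delta=0$, and by (1) they contribute $n/2$.

Now fix $j\ne l$. Every other taxon $i$ lies in a subtree hanging from the $p$-th internal vertex of the path from $j$ to $l$, for some $p$, and then $\tau_{il}-\tau_{ij}=\tau_{jl}-2p$. By Kraft's identity, the numbers $2^{-\tau_{ij}}$ sum to $2^{-p-1}$ over this subtree. Hence the ordered pair $(j,l)$ contributes $2^{-p-1}$ if $\tau_{jl}=2p+\delta$ for some $p\ge1$, and nothing otherwise. There are $\sum_iz_{i,2p+\delta}$ ordered pairs at that distance. □

Equation (2) is a finite analogue of the Plancherel formula for the Radon transform on regular trees (on which see Betori et al., 1989). For $\delta=0$ it describes an ellipsoid, and this has the following consequences.

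**Proposition 2.** *For a collection $z^*$, define the affine function*

$$\Phi(z)=\frac n2+\sum_i\sum_{p\ge1}2^{-p-1}z_{i,2p}+\sum_{i,k}2^{-k}z^*_{ik}(z^*_{ik}-2z_{ik}).$$

*Then the following statements hold.*

1. *$z^*$ is realizable if and only if the minimum of $\Phi$ over $\mathcal Z_n$ is 0. In that case $z^*$ is a vertex of $\mathcal Z_n$.*
2. *If $z^*$ satisfies (2) for $\delta=0$, then $z^*$ is realizable if and only if $z^*\in\mathcal Z_n$.*

*Proof.* By (2), every realizable $z$ satisfies $\Phi(z)=\sum_{i,k}2^{-k}(z_{ik}-z^*_{ik})^2$. This is nonnegative and vanishes only for $z=z^*$, which proves the first statement. Under the hypothesis of the second statement we have $\Phi(z^*)=0$. So if $z^*\in\mathcal Z_n$, the minimum is 0 and the first statement applies. The converse is trivial. □

### 2.1 Strengthening Valid Inequalities

**Proposition 3.** *For every integer array $(g_{ik})$, the inequality*

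$$\sum_{i,k}2^{-k}\bigl((2g_{ik}+1)z_{ik}-g_{ik}(g_{ik}+1)\bigr)\le\frac n2+\sum_i\sum_{p\ge1}2^{-p-1}z_{i,2p}\tag{3}$$

*is valid for PL4. Every phylogeny satisfies some inequality (3) with equality. At a fractional point, the choice $g_{ik}=\lfloor z_{ik}\rfloor$ maximizes the left-hand side.*

*Proof.* For integers $z$ and $g$ we have $(z-g)(z-g-1)\ge0$, that is, $z^2\ge(2g+1)z-g(g+1)$, with equality for $g=z$. Substitute this in (2) with $\delta=0$. For real $z$, the expression $(2g+1)z-g(g+1)$ is a concave quadratic in $g$ with its maximum at $z-1/2$, so $\lfloor z\rfloor$ is a best integer. □

These inequalities do not follow from (1). For $n=7$, take two copies each of $[2,3,4,5,6,6]$, $[2,3,5,5,5,5]$ and $[3,3,4,4,4,4]$, and one copy of $[2,4,4,4,5,5]$. This collection satisfies (1), but for $g=z$ the two sides of (3) are $27/4$ and $53/8$.

On the other hand, (1) and (2) together are not sufficient. For $n=6$, take two copies of $[2,3,4,5,5]$, one of $[3,3,3,4,4]$ and three of $[2,4,4,4,4]$. These are half of the sequences of each of the two shapes on six taxa, so (1) and (2) hold. However, the entry 2 occurs five times, which contradicts $\tau_{ij}=\tau_{ji}$.

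## 3 Reading a Phylogeny from Its Center

We root a phylogeny $T$ in one of two ways. Either the root $\rho$ is an internal vertex, and we set $\kappa=0$, or $\rho$ is a new vertex subdividing an edge, and we set $\kappa=1$. The root thus has $3-\kappa$ children.

Let $h(v)$ be the depth of $v$ in the rooted tree, and let $v(h)$ be the ancestor of $v$ at depth $h$. If the lowest common ancestor of two vertices $v,w$ of $T$ has depth $h$, their distance in $T$ is

$$h(v)+h(w)-2h-\kappa[h=0].\tag{4}$$

The *central rooting* places $\rho$ at the midpoint of a longest path.

**Proposition 4.** *Let $\Delta=\max_ie_i$. In the central rooting of any realization of a collection, $\kappa\equiv\Delta\pmod 2$ and $h(i)=e_i-\lfloor\Delta/2\rfloor$ for all $i\in\Gamma$.*

*Proof.* The diameter is $\Delta$, which gives $\kappa$. All taxa have depth at most $\lceil\Delta/2\rceil$, and this depth is attained below two different children of $\rho$. By (4), $e_i=h(i)+\lceil\Delta/2\rceil-\kappa$. □

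The spread is therefore the difference between the largest and the smallest depth of a taxon in the central rooting.

**Definition 1.** The *profile* of a vertex $v$ is the polynomial $B_v=\sum q^{h(j)}$, summed over the taxa $j$ in the subtree of $v$. The *lineage* of $v$ is the word $(B_{v(1)},\dots,B_{v(h(v))})$.

By (4), in any rooting the lineages determine the sorted sequences:

$$\sum_kz_{ik}q^k=q^{h(i)}\sum_{h=0}^{h(i)-1}q^{-2h-\kappa[h=0]}\bigl(B_{i(h)}-B_{i(h+1)}\bigr),\qquad B_\rho=\sum_jq^{h(j)}.\tag{5}$$

The difficulty of the SPLP lies in inverting (5). To do so, it helps to count internal vertices instead of taxa. Let $D$ be the smallest depth of a taxon, so that the tree is complete down to depth $D$. Define

$$W_v=\sum_wq^{h(w)-D},$$

where $w$ ranges over the internal vertices of depth at least $D$ in the subtree of $v$, including $v$ itself. Turning a leaf of depth $d$ into an internal vertex with two leaf children replaces $q^d$ by $2q^{d+1}$ in a profile. Hence

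$$B_v=\nu_v\,q^{\max\{D,h(v)\}}+(2q-1)q^DW_v.\tag{6}$$

Here $\nu_v$ is the number of vertices of depth $\max\{D,h(v)\}$ in the subtree of $v$, which depends only on $h(v)$, $D$ and $\kappa$. In particular, the depths of the taxa determine $W_\rho$.

For a vertex $v$ of $T$, set

$$J_v=\sum_{h=0}^{h(v)}q^{-2h-\kappa[h=0]}\bigl(W_{v(h)}-W_{v(h+1)}\bigr),\tag{7}$$

with the convention that $W_{v(h)}=0$ for $h>h(v)$.

**Proposition 5.** *Given $\kappa$, $D$, $h(v)$ and the degree of $v$, each of the following determines the others in polynomial time:*

1. *the Laurent polynomial $J_v$;*
2. *the number of vertices of $T$ at each distance from $v$;*
3. *when $v$ is a taxon, its sorted sequence.*

*Proof.* Let $I_k$ be the number of internal vertices at distance $k$ from $v$. By (4), the internal vertices of depth at least $D$ contribute $q^{h(v)+D}J_v$ to $\sum_kI_kq^k$. The vertices of smaller depth form a complete tree, so their contribution depends only on $\kappa$, $D$ and $h(v)$. Thus $J_v$ and $(I_k)$ determine each other.

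The degree of $v$ gives $I_0$ and the number of vertices at distance 1. For $k\ge1$ there are exactly $2I_k$ vertices at distance $k+1$. Finally, if $v$ is a taxon then $I_1=1$ and $I_{k+1}=2I_k-z_{v,k+1}$ for $k\ge1$. □

When $\kappa=0$, summation by parts turns (7) into

$$J_v=W_\rho+(1-q^2)S_v,\qquad S_v=\sum_{h=1}^{h(v)}q^{-2h}W_{v(h)}.\tag{8}$$

We call $S_v$ the *signature* of $v$.

## 4 Collections of Spread at Most Two

We first show that lineages are easy to recognize, whatever the spread. Suppose that each taxon $i$ is given a word $\omega_i$ of $h_i\ge1$ polynomials. For a word $\pi$ of length $h\ge1$, define

$$\mu(\pi)=2^h\sum_{i:\ \pi\text{ is a prefix of }\omega_i}2^{-h_i}.$$

**Proposition 6.** *The words $\omega_i$ are the lineages of the taxa in a rooted phylogeny with a given $\kappa$ if and only if the following conditions hold.*

1. *Every $\mu(\pi)$ is an integer, and the values of $\mu$ on the words of length one sum to $3-\kappa$.*
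2. *The $h$-th letter of $\omega_i$ equals $q^h$ if and only if $h=h_i$.*
3. *Let $\pi$ be a nonempty proper prefix of some $\omega_i$, with last letter $P$. Then $\mu(\pi P')=\mu(\pi P'')$ whenever $P'+P''=P$, and this number is even if $P'=P''$.*

*When they hold, such a phylogeny can be built in polynomial time.*

*Proof.* In a rooted phylogeny, Kraft's identity shows that $\mu(\pi)$ is the number of vertices with lineage $\pi$. A vertex of depth $h$ has profile $q^h$ exactly when it is a leaf. The profile of an internal vertex other than $\rho$ is the sum of the profiles of its two children. So the conditions are necessary.

Conversely, create $\mu(\pi)$ vertices for each nonempty prefix $\pi$ of a given word, and join those with prefixes of length one to a root. By condition 2, no $\omega_i$ is a proper prefix of another. Hence $\mu(\omega_i)$ is the number of taxa with word $\omega_i$, and we label the corresponding vertices by these taxa.

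For a proper prefix $\pi$ with last letter $P$, the definition of $\mu$ gives $\sum_{P'}\mu(\pi P')=2\mu(\pi)$. By condition 3, the vertices created for the words $\pi P'$ split into $\mu(\pi)$ pairs whose last letters sum to $P$. Make each pair the children of one of the vertices created for $\pi$. By induction from the leaves, the profile of every vertex other than the root is the last letter of its word. The resulting tree has $n$ leaves, so the construction takes polynomial time. □

**Proposition 7.** *From a collection of spread at most 2 one can, in polynomial time, either reject it as not realizable or compute $\kappa$ and words $\omega_i$ with the following property. The collection is realizable if and only if the words satisfy the conditions of Proposition 6 and reproduce the given sequences through (5). In particular, the SPLP is solvable in polynomial time for spread at most 2.*

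*Proof.* Suppose that a realization exists, and root it centrally. Propositions 4 and 5 and equation (6) give $\kappa$, the depths of the taxa, $W_\rho$ and every $J_i$. Internal vertices have depth at most $D+1$, so for a fixed taxon $i$ we may write

$$W_{i(h)}-W_{i(h+1)}=A_h+A'_hq.$$

In (7), the term with index $h\ge1$ occupies the exponents $-2h$ and $1-2h$. The term with index 0 occupies $-\kappa$ and $1-\kappa$. If $\kappa=0$, these exponents are all distinct, and we read every $A_h$ and $A'_h$ from $J_i$. If $\kappa=1$, the only collision is between $A_0$ and $A'_1$. It is resolved because $\sum_hA_h$ is the constant term of $W_\rho$.

We thus obtain all the $W_{i(h)}$ and, by (6), the lineage $\omega_i$. Apply this computation to the given collection, and reject the collection if some step is undefined. Every realization, rooted centrally, has the computed words as its lineages, so the stated conditions are necessary. If they hold, the phylogeny of Proposition 6 realizes the collection by (5). □

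### 4.1 Uniqueness of the Realization

The pairs in Proposition 6 can be formed and assigned in many ways, so a realization is seldom unique. We record this for completeness. The argument is the limb replacement of Schwenk (1973), and the phenomenon is the one found by Slater (1982).

**Proposition 8.** *With probability tending to 1 as $n\to\infty$, a uniformly random phylogeny of $n$ taxa has the same collection as a phylogeny of a different unlabeled shape.*

*Proof.* The rooted shapes $X=(((\bullet\bullet)(\bullet\bullet))(\bullet\bullet))$ and $Y=(((\bullet\bullet)\bullet)((\bullet\bullet)\bullet))$ are different and have the same profile. Suppose that $T$ has a pendant subtree of shape $R=((XX)(YY))$, and root $T$ outside it. Exchanging a copy of $X$ with a copy of $Y$ turns $R$ into $((XY)(XY))$ and preserves the lineage of every taxon. By (5), it preserves the collection. For $n>48$, distinct pendant subtrees with 24 leaves are disjoint. The exchange therefore lowers the number $N$ of pendant copies of $R$ by one, and so changes the shape.

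Let $C$ be the number of labeled trees of shape $R$ on 24 given taxa. There are $(2n-5)!!$ phylogenies of $n$ taxa. Contracting each copy of $R$ to a leaf gives

$$\mathbb E N\sim\frac{C}{24!\,2^{23}}\,n,\qquad\mathbb E[N(N-1)]\sim(\mathbb EN)^2.$$

By Chebyshev's inequality, $N>0$ with probability tending to 1. □

## 5 Collections of Spread Three

Suppose that the spread is 3 and $\kappa=0$. Then $W_v=\alpha_v+\beta_vq+\gamma_vq^2$, and for $h\ge1$ the signature of a taxon $i$ has

$$\text{coefficient }\beta_{i(h)}\text{ at }q^{1-2h},\qquad\text{coefficient }\alpha_{i(h)}+\gamma_{i(h+1)}\text{ at }q^{-2h}.\tag{9}$$

A taxon therefore sees the counts $\beta$ of its ancestors exactly, but sees $\alpha$ and $\gamma$ only through sums. The reduction uses $\beta$ to hold certain subtrees together, and uses the sums to encode a matching problem.

**Proposition 9.** *The SPLP is NP-complete, even for collections of spread 3 whose entries are $O(\log n)$.*

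*Proof.* A phylogeny is a certificate, so the problem is in NP.

We reduce from Numerical Matching with Target Sums, which is NP-complete in the strong sense (Garey and Johnson, 1979, problem SP17). An instance consists of positive integers $a_r,b_r,c_r$ for $r=1,\dots,m$. The question is whether the $a$'s and the $b$'s can be paired so that the $m$ sums are the $c$'s.

We may assume that $\sum a_r+\sum b_r=\sum c_r$. We may also assume that $m=3\cdot2^{H-1}$ for some $H\ge1$. Indeed, if $M$ exceeds all the given numbers, adding triples $(M,M,2M)$ does not change the answer, because a target $2M$ can only be met by $M+M$.

Let $K$ be the least power of two that is at least $m$, at least 8, and at least every number of the instance. Put $L=H+3$ and $D=L+1+\log_2(4K)$.

*Blocks.* Let $0\le\alpha\le4K$, $0\le\beta\le2\alpha$ and $0\le\gamma\le2\beta$. A *half* of type $(\alpha,\beta,\gamma)$ is obtained from the complete rooted binary tree with $4K$ leaves in three steps. Give two children to its first $\alpha$ leaves, then to the first $\beta$ of the $2\alpha$ new leaves, and then to the first $\gamma$ of the $2\beta$ newest leaves.

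The *block* $Q(s,r,t)$ has a *role* $s\in\{1,\dots,8\}$, an *index* $r\in\{1,\dots,m\}$ and a *value* $t\in\{0,\dots,K\}$. It consists of a root whose two subtrees are halves of types

$$(3K,\ K+s-r,\ 0)\qquad\text{and}\qquad(3K+\xi_st,\ K+s+r,\ K+\eta_st),$$

where $\xi_s$ and $\eta_s$ are as follows.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\xi_s$ | 0 | 0 | −1 | 0 | 1 | 0 | 0 | 0 |
| $\eta_s$ | 1 | 1 | −1 | 0 | 0 | 0 | 0 | 0 |

Both types are admissible, because $s,r,t\le K$. The root of a block will always be at depth $L$, where it has

$$W=6K+(2K+2s)q+Kq^2+(\xi_s+\eta_sq^2)\,t.\tag{10}$$

We call the last term the *offset* of the block. The offset of a vertex above the blocks is the sum of the offsets of the blocks below it.

*Good trees.* A *bin* is a complete binary tree of height 3 whose eight leaves are, from left to right, the roots of blocks of roles $1,\dots,8$. It is *good with value $t$* if the blocks of roles $3,\dots,8$ have value $t$ and the values of the blocks of roles 1 and 2 sum to $t$. The other seven vertices of such a bin have the following offsets.

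| roles below the vertex | 1–2 | 3–4 | 5–6 | 7–8 | 1–4 | 5–8 | 1–8 |
|---|---|---|---|---|---|---|---|
| offset | $tq^2$ | $-t-tq^2$ | $t$ | 0 | $-t$ | $t$ | 0 |

A *good tree* has a root with three children, is complete down to depth $H$, and has a good bin rooted at each of its $m$ vertices of depth $H$.

Since good bins have offset 0, all good trees have the same $W_\rho$, the same profile $B_\rho$, and the same number $n=O(mK)$ of leaves. Each bin contains leaves of depth $D$ and of depth $D+3$. Hence the rooting is central, the diameter is $2(D+3)=O(\log n)$, and the spread is 3.

We claim that in a good tree:

(i) the signature of a vertex in a block depends only on the parameters $(s,r,t)$ of the block and on the position of the vertex in it;

(ii) the signature of any other vertex of a bin depends only on its position in the bin and on the value of the bin;

(iii) the signature of a vertex of depth less than $H$ depends only on its depth.

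Apart from its offset, the polynomial $W$ of a vertex above the blocks depends only on the roles below it. Statements (ii) and (iii) then follow from the table of offsets. So does (i) for $s\ge3$, since the block then has the same value as its bin.

For $s\in\{1,2\}$, the only ancestors above the block that can have a nonzero offset are those at depths $L-1$ and $L-2$. If the bin has value $t'$, their offsets contribute

$$q^{-2(L-1)}\cdot t'q^2+q^{-2(L-2)}\cdot(-t')=0$$

to the signature. This proves (i).

*The collection.* Let the taxa be the leaves of the $8m$ blocks

$$Q(1,r,a_r),\qquad Q(2,r,b_r),\qquad Q(s,r,c_r)\ \ (3\le s\le8),\qquad r=1,\dots,m.\tag{11}$$

Each block occurs in some good tree: a block of value $t$ can be completed to a good bin with blocks of values $0$ and $t$, and this bin can be repeated $m$ times. Assign to each taxon the sorted sequence that it has in such a tree. By (i), (8) and Proposition 5, the choice of the tree does not matter.

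The offsets of the blocks (11) sum to $(\sum a_r+\sum b_r-\sum c_r)q^2=0$. By (6), these blocks together have the same profile as a good tree. In particular there are exactly $n$ taxa. We have thus defined, in polynomial time, a collection of spread 3 with entries $O(\log n)$.

*A matching gives a realization.* A solution of the matching instance arranges the blocks (11) in $m$ good bins. By (i), the resulting good tree realizes the collection.

*A realization gives a matching.* Let $T$ be any realization, rooted centrally. By Proposition 4, $\kappa=0$ and every taxon has the same depth as in its good tree. So $D$ and $W_\rho$ are also the same. By Proposition 5 and (8), every taxon has the same signature in $T$ as in its good tree, and (9) applies.

Let $v$ be a vertex of $T$ at depth $L$. Let $i$ be a taxon below $v$ that comes from the block of role $s$ and index $r$. By (9),

$$\beta_v=2K+2s,\qquad|\beta_{i(L+1)}-\beta_v/2|=r.$$

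The counts $\beta$ of the two children of $v$ sum to $\beta_v$, so they are equally far from $\beta_v/2$. Hence $s$ and $r$ are the same for all the taxa below $v$, and these taxa come from a single block. By Kraft's identity, the numbers $2^{-h(j)}$ sum to $2^{-L}$ both over the taxa below $v$ and over the taxa of that block. The two sets therefore coincide, and by (6) the polynomial $W_v$ is given by (10). We may now identify the vertices of depth $L$ with the blocks (11).

If blocks of roles $s$ and $s'$ are siblings in $T$, their parent has $\beta=4K+2(s+s')$. By (9), this equals the corresponding count in a good tree. So siblings have roles $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ or $\{7,8\}$. These pairs have distinct sums, and the same comparison one level higher shows that the sibling of a pair $\{1,2\}$ is a pair $\{3,4\}$.

Consequently, the blocks of roles 1 to 4 are partitioned among $m$ vertices of depth $L-2$, each of which lies above one block of each of these roles. Let $w$ be such a vertex. Let $r_1,r_2,r_3$ be the indices of its blocks of roles 1, 2, 3, and let $u$ be the parent of the first two. For a taxon in the block of role 1, the coefficient of $q^{-2(L-2)}$ in the signature is

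$$\alpha_w+\gamma_u=(24K-c_{r_3})+(2K+a_{r_1}+b_{r_2}).$$

In a good tree this coefficient is $26K$. Hence $a_{r_1}+b_{r_2}=c_{r_3}$, and the $m$ vertices $w$ define a solution of the matching instance. □

### 5.1 Consequences

The first consequence limits what valid inequalities in the counts can achieve.

**Proposition 10.** *Minimizing a linear function over $\mathcal Z_n$ is NP-hard, and so is deciding whether an integer point belongs to $\mathcal Z_n$. Hence, unless P = NP, no family of linear constraints that can be separated in polynomial time describes $\mathcal Z_n$ for all $n$.*

*Proof.* The coefficients of $\Phi$ have polynomial size, so the first statement of Proposition 2 reduces the SPLP to minimization. A collection that violates (2) for $\delta=0$ is not realizable. For the other collections, the second statement of Proposition 2 reduces the SPLP to membership. Proposition 9 now gives both hardness claims. Finally, a separation algorithm for a complete description would decide membership. □

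The second consequence is that the problem stays hard when the internal vertices are described as well. The *distance degree sequence* of a vertex of a graph lists the numbers of vertices at distance $0,1,2,\dots$ from it.

**Proposition 11.** *It is NP-complete to decide whether a given list is the list of the distance degree sequences of the vertices of a tree. This holds even when all prescribed degrees are 1 or 3, and it remains true with "graph" in place of "tree".*

*Proof.* Membership in NP is clear. In the reduction of Proposition 9, list the distance degree sequences that the following vertices have in good trees:

- all the vertices of the blocks (11);
- for each $r$, the seven vertices outside the blocks in a good bin of value $c_r$;
- the vertices of depth less than $H$.

By (i)–(iii) and Proposition 5, the list is well defined, and a solution of the matching instance gives a tree that realizes it.

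The list has $2n-2$ members, each summing to $2n-2$. Of these, $n$ prescribe degree 1 and $n-2$ prescribe degree 3. A graph that realizes the list is therefore connected and has $2n-3$ edges, so it is a phylogeny. The recursion in the proof of Proposition 5 recovers the sorted sequences of its leaves from their distance degree sequences. This phylogeny thus realizes the collection of Proposition 9, and the matching instance has a solution. □

## 6 Conclusion

The Kraft equality characterizes one path-length sequence, and the four-point condition leads to a characterization of $n$ sequences with labeled entries. In this article we studied the intermediate case of $n$ sorted sequences. Up to spread 2, each sequence reveals the profiles of all the ancestors of its taxon, and realizability reduces to counting conditions. At spread 3, the contributions of two levels of the tree overlap, and this is enough to make the problem NP-complete.

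The fourth equality holds for every spread. It makes each realizable collection a vertex of $\mathcal Z_n$ and gives the inequalities (3), which are separated by rounding. We have not tested their effect on branch-and-cut algorithms. We also leave open whether a realization can be found in polynomial time, with high probability, for the collection of a uniformly random phylogeny.

## References

A. Abiad, B. Brimkov, and A. Grigoriev. On the status sequences of trees. *Theoretical Computer Science*, 856:110–120, 2021.

W. Betori, J. Faraut, and M. Pagliacci. An inversion formula for the Radon transform on trees. *Mathematische Zeitschrift*, 201:327–337, 1989.

P. Buneman. A note on the metric properties of trees. *Journal of Combinatorial Theory, Series B*, 17:48–50, 1974.

D. Catanzaro, M. Labbé, R. Pesenti, and J. J. Salazar-González. The balanced minimum evolution problem. *INFORMS Journal on Computing*, 24(2):276–294, 2012.

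D. Catanzaro, R. Pesenti, and L. Wolsey. On the balanced minimum evolution polytope. *Discrete Optimization*, 36:100570, 2020.

D. Catanzaro, R. Pesenti, and R. Ronco. Characterizing path-length matrices of unrooted binary trees. LIDAM Discussion Paper CORE 2024/28, 2024.

D. Catanzaro, R. Pesenti, A. Sapucaia, and L. Wolsey. Optimizing over path-length matrices of unrooted binary trees. *Mathematical Programming*, doi:10.1007/s10107-025-02226-z, 2025.

L. Chindelevitch, M. Penn, and S. Bhatt. A compact weight-space integer programming formulation for balanced minimum evolution. arXiv:2610.23947, 2026.

P. L. Erdős and I. Miklós. Not all simple looking degree sequence problems are easy. arXiv:1606.00730, 2016.

M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

S. Gaspers, M. Liedloff, M. Stein, and K. Suchan. Complexity of splits reconstruction for low-degree trees. *Discrete Applied Mathematics*, 180:89–100, 2015.

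Y. Pauplin. Direct calculation of a tree length using a distance matrix. *Journal of Molecular Evolution*, 51:41–47, 2000.

A. J. Schwenk. Almost all trees are cospectral. In F. Harary, editor, *New Directions in the Theory of Graphs*, pages 275–307. Academic Press, 1973.

P. J. Slater. Counterexamples to Randić's conjecture on distance degree sequences for trees. *Journal of Graph Theory*, 6:89–92, 1982.
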